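# A Short Complexity Proof for a Mizuno-Todd-Ye Infeasible-Interior-Point Method with the $l_1$-Norm Wide Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the $O(n\log\varepsilon^{-1})$ iteration bound for the predictor-corrector infeasible-interior-point algorithm of Yang and Yin for linear programming. Here $n$ is the number of variables, $\varepsilon$ is the relative precision, and the neighborhood parameters are fixed. We assume that the constraint matrix has full row rank and that the starting vectors are a common multiple of the all-ones vector dominating an optimal solution. The proof avoids the usual norm estimate for the scaled Newton direction. It evaluates one linear function along the predictor line and uses the fact that this function is nonnegative on the orthant.

**Mathematics Subject Classification:** 90C05, 90C51

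**Keywords:** Linear programming, Infeasible-interior-point methods, Wide neighborhood, Polynomial complexity

## 1 Introduction

The predictor-corrector algorithm of Mizuno, Todd and Ye (MTY) [1] is a basic primal-dual interior-point method (IPM) for linear programming (LP). It uses two nested neighborhoods of the central path. The predictor reduces the duality gap within the outer one, and the corrector returns to the inner one.

Infeasible IPMs do not require a feasible starting point. Kojima, Megiddo and Mizuno [2] proved global convergence of such a method, Zhang [3] proved a polynomial bound, and Mizuno [4] obtained an $O(nL)$ bound for input length $L$. Later, Roos [5] gave a simplified full-Newton step method whose bound is also linear in $n$. The last two results use small neighborhoods.

Ai and Zhang [6] showed that a feasible method can attain the small-neighborhood complexity in a wide neighborhood, by weighting the positive and negative parts of the Newton right-hand side differently. Wide-neighborhood infeasible methods of MTY type with $O(n\log\varepsilon^{-1})$ bounds were given by Yang et al. [7] and Kheirfam [8]. Yang and Yin [9, Theorem 4.1] stated this bound for the $l_1$-norm algorithm studied here.

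The main difficulty in the infeasible case is that the directions $\Delta x$ and $\Delta s$ are not orthogonal. The standard remedy is to rescale them, separate the contribution of the residuals, and estimate Euclidean norms; see [3, 4, 10] and [11, Chapter 6]. This route is followed in [9, Lemmas 3.10–3.12], in [12, Section 4], and recently in [13, Section 4.5].

In this paper we prove the theorem of Yang and Yin, for the same algorithm and parameter range, without that estimate. Let $\mu=x^Ts/n$, let $Q$ be the $l_1$-norm of the negative part of $\Delta x\Delta s$, and let $(x^*,y^*,s^*)$ be optimal. After a predictor step of length $t$, the linear function $x^Ts^*+s^Tx^*$ is at most $2n\mu-tQ$. On the other hand, the point stays in the orthant until $t^2Q$ is of order $\mu$. Hence $Q=O(n^2\mu)$, and the bound on the step size follows.

The two technical lemmas rest on known ideas. Bounding the positive part of $\Delta x\Delta s$ by $4ab\le(a+b)^2$ is done in [1, 6]. Comparing an iterate with a convex combination of the starting point and a solution is standard [4, 10, 11], and the function $x^Ts^*+s^Tx^*$ is familiar from Güler and Ye [14]. The step that we have not found in earlier work is its use along the predictor line in Lemma 3.4. Every lemma is proved in full.

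We use the following notation. The all-ones vector is $e$, and $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $l_1$-norms. Products, absolute values and inequalities of vectors are componentwise. We write $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$. A triple $(x,y,s)$ is abbreviated to $z$. For a direction $\Delta z$ we put $z(\alpha)=z+\alpha\Delta z$ and $\mu(\alpha)=x(\alpha)^Ts(\alpha)/n$.

## 2 Preliminary Discussions and Algorithm

### 2.1 Preliminary discussions

Consider the pair

$$(P)\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. We assume that an optimal solution $z^*$ exists, so that

$$Ax^*=b,\qquad A^Ty^*+s^*=c,\qquad (x^*,s^*)\ge0,\qquad x^*s^*=0.$$

Fix $0<\tau\le\frac14$ and $0<\beta\le\frac12$. To a point $z$ we attach

$$\mu=x^Ts/n,\qquad h=\tau\mu e-xs,\qquad \delta=\|h^+\|_1.$$

Since $e^Th=-(1-\tau)n\mu$, we have

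$$\|h^-\|_1=(1-\tau)n\mu+\delta. \tag{1}$$

The $l_1$-norm wide neighborhood is

$$\mathcal N_1(\tau,\beta)=\{z:\ (x,s)\ge0,\ \delta\le\beta\tau\mu\}.$$

It imposes no linear equations, because the iterates are infeasible. Its points satisfy $h\le\frac12\tau\mu e$, and hence

$$xs\ge\tfrac12\tau\mu e,\qquad |h|\le xs. \tag{2}$$

In particular, $(x,s)>0$ unless $\mu=0$. We include the points with $\mu=0$ only so that the largest steps below are attained. When $\mu>0$, the Newton systems below have unique solutions, since $A\,\mathrm{diag}(x_i/s_i)A^T$ is positive definite.

The starting point has arbitrary $y_0$ and

$$x_0=s_0=\chi e,\qquad \chi>0,\qquad x^*\le\chi e,\qquad s^*\le\chi e. \tag{3}$$

Thus $\mu_0=\chi^2$. The choice $\chi=\|x^*\|+\|s^*\|$ of [9, (17)] is a special case. We say that $z$ has *residual level* $v\in[0,1]$ if

$$Ax-b=v(Ax_0-b),\qquad A^Ty+s-c=v(A^Ty_0+s_0-c). \tag{4}$$

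### 2.2 Predictor search direction and step size

At a point $z$ of residual level $v$, the predictor direction solves

$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta s=c-A^Ty-s,\qquad s\Delta x+x\Delta s=h^-+\sqrt n\,h^+. \tag{5}$$

For $\alpha\in[0,1]$, the point $z(\alpha)$ has residual level $(1-\alpha)v$. The step size $\bar\alpha$ is determined by three rules.

**A1.** $\alpha_1$ minimizes $\mu(\alpha)$ over $[0,1]$.

**A2.** $\alpha_2$ is the largest $\alpha\in[0,1]$ such that

$$\mu(\alpha)\ge(1-\alpha)v\mu_0. \tag{6}$$

**A3.** $\bar\alpha$ is the largest $\alpha\in[0,\min\{\alpha_1,\alpha_2\}]$ such that $z(\alpha)\in\mathcal N_1(\tau,\beta)$.

Formulas (5) and (6) are written as they are used in [9]; see Lemma 3.7 and the discussion after Remark 1 there.

### 2.3 Corrector search direction and step size

At a point $z\in\mathcal N_1(\tau,\beta)\setminus\mathcal N_1(\tau,\frac\beta2)$, with $h$ and $\delta$ computed at that point, the corrector direction solves

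$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=h^-+\rho h^+,\qquad \rho=\|h^-\|_1/\delta. \tag{7}$$

The step size $\alpha_c$ is the largest $\alpha\in[0,1]$ such that $z(\alpha)\in\mathcal N_1(\tau,\frac\beta2)$.

### 2.4 Algorithmic framework

**Algorithm 1** (Yang and Yin [9]). Given $\varepsilon\in(0,1)$ and $z_0$ as in (3), set $v_0=1$ and $k=0$.

- **Step 1.** Stop if $\mu_k\le\varepsilon\mu_0$.
- **Step 2** (Predictor). Solve (5) at $z_k$, find $\bar\alpha$ from A1–A3 with $v=v_k$, and put $\bar z=z_k+\bar\alpha\Delta z$.
- **Step 3** (Corrector). If $\bar z\in\mathcal N_1(\tau,\frac\beta2)$, put $z_{k+1}=\bar z$. Otherwise solve (7) at $\bar z$ and put $z_{k+1}=\bar z+\alpha_c\Delta z$.
- **Step 4.** Put $v_{k+1}=(1-\bar\alpha)v_k$, increase $k$ by one, and return to Step 1.

## 3 Analysis of the Algorithm

For whichever direction is under discussion, write

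$$P=\|(\Delta x\Delta s)^+\|_1,\qquad Q=\|(\Delta x\Delta s)^-\|_1,$$

so that $\Delta x^T\Delta s=P-Q$.

### 3.1 Technical lemmas

The first lemma serves both the predictor ($\lambda=\sqrt n$) and the corrector ($\lambda=\rho$).

**Lemma 3.1.** *Let $z\in\mathcal N_1(\tau,\beta)$ with $\mu>0$, and let $s\Delta x+x\Delta s=h^-+\lambda h^+$ with $\lambda\ge0$. For $\alpha\in[0,1]$:*

*(a) $4P\le\|h^-\|_1+\lambda^2\delta$;*

*(b) $\|(\tau\mu e-x(\alpha)s(\alpha))^+\|_1\le(1-\alpha\lambda)^+\delta+\alpha^2Q$;*

*(c) if $\alpha^2Q\le\frac12\tau\mu$, then $(x(\alpha),s(\alpha))\ge0$.*

*Proof.* By $4ab\le(a+b)^2$ and (2),

$$4(xs)(\Delta x\Delta s)\le(h^-)^2+\lambda^2(h^+)^2\le xs\,(|h^-|+\lambda^2h^+).$$

Dividing by $xs$ and summing the positive components gives (a). Part (b) follows from $h^-\le0$ and the identity

$$\tau\mu e-x(\alpha)s(\alpha)=(1-\alpha)h^-+(1-\alpha\lambda)h^+-\alpha^2\Delta x\Delta s.$$

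In (c), the right side of (b) is at most $\tau\mu$, so $x(\alpha)s(\alpha)\ge0$. Thus the numbers $s_ix_i(\alpha)$ and $x_is_i(\alpha)$ have nonnegative product. Their sum is $2x_is_i+\alpha(h_i^-+\lambda h_i^+)$, which is positive by (2). Hence both are nonnegative. ∎

The second lemma concerns the linear function

$$\ell(z)=x^Ts^*+s^Tx^*,$$

which is nonnegative whenever $(x,s)\ge0$.

**Lemma 3.2.** *Let $z$ have residual level $v\in[0,1]$.*

*(a) If $v=0$, then $\ell(z)=n\mu$, whatever the signs of $x$ and $s$.*

*(b) If $(x,s)\ge0$ and $v\mu_0\le\mu$, then $\ell(z)\le2n\mu$.*

*Proof.* The point $\hat z=vz_0+(1-v)z^*$ has the same residuals as $z$. So $x-\hat x$ lies in the kernel of $A$ and $s-\hat s$ lies in the range of $A^T$. Their orthogonality reads

$$x^T\hat s+s^T\hat x=n\mu+\hat x^T\hat s.$$

For $v=0$ this is (a). In (b), the left side is at least $\ell(z)$, because $\hat x\ge x^*$ and $\hat s\ge s^*$ by (3). Since $x_i^*s_i^*=0$, one of $\hat x_i,\hat s_i$ equals $v\chi$, and the other is at most $\chi$. Hence $\hat x^T\hat s\le nv\mu_0\le n\mu$. ∎

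### 3.2 Predictor step

Throughout this subsection, $\mu>0$, the direction solves (5), and

$$z\in\mathcal N_1(\tau,\tfrac\beta2),\qquad z\text{ has residual level }v\in[0,1],\qquad v\mu_0\le\mu. \tag{8}$$

Summing the last equation of (5) and using (1), we get

$$\mu(\alpha)=(1-\alpha)\mu+\alpha\sigma\mu+\alpha^2\,\frac{P-Q}{n},\qquad\text{where }\ \sigma=\tau+\frac{(\sqrt n-1)\delta}{n\mu}. \tag{9}$$

Since $\delta\le\frac14\tau\mu$, the definition of $\sigma$, Lemma 3.1(a) and (1) give

$$\tau\le\sigma\le\tfrac13,\qquad 4P\le(1-\tau)n\mu+(n+1)\delta\le n\mu. \tag{10}$$

**Lemma 3.3.** *We have $\alpha_1=1$ and $\mu(\alpha)\le(1-\frac\alpha3)\mu$ on $[0,1]$. Moreover, (6) holds on all of $[0,\alpha_2]$.*

*Proof.* By (9) and (10), $\mu'(\alpha)\le(-\frac23+\frac\alpha2)\mu<0$ on $[0,1]$. This gives $\alpha_1=1$, and integration gives the bound on $\mu(\alpha)$. Inequality (6) holds at $\alpha=0$ by (8). For $\alpha\in(0,1]$ it is equivalent to

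$$\frac{1-\alpha}{\alpha^2}(\mu-v\mu_0)+\frac{\sigma\mu}{\alpha}\ge\frac{Q-P}{n},$$

whose left side decreases in $\alpha$. ∎

The next lemma replaces the estimate of the scaled Newton direction.

**Lemma 3.4.** $Q\le8n^2\mu/\tau$.

*Proof.* The point $z(1)$ has residual level $0$. By Lemma 3.2(a), (9) and (10),

$$\ell(z(1))=n\mu(1)=\sigma n\mu+P-Q\le n\mu-Q.$$

Also $\ell(z)\le2n\mu$ by Lemma 3.2(b). As $\ell$ is linear,

$$\ell(z(t))\le2n\mu-tQ\qquad(0\le t\le1). \tag{11}$$

Suppose that $Q>8n^2\mu/\tau$, and take $t=\sqrt{\tau\mu/(2Q)}<1$. Lemma 3.1(c) gives $(x(t),s(t))\ge0$, so $\ell(z(t))\ge0$. But $tQ=\sqrt{\tau\mu Q/2}>2n\mu$, which contradicts (11). ∎

**Lemma 3.5.** *The predictor step size satisfies*

$$\bar\alpha\ge\theta:=\frac{\tau\min\{\tau,\sqrt\beta\}}{8n}.$$

*Proof.* By Lemma 3.4,

$$\theta Q\le\tau n\mu,\qquad \theta^2Q\le\tfrac18\beta\tau\mu.$$

The first inequality, together with (9) and $\sigma\ge\tau$, gives $\mu(\theta)\ge(1-\theta)\mu\ge(1-\theta)v\mu_0$. So $\theta\le\alpha_2\le1=\alpha_1$.

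The second inequality and Lemma 3.1(c) give $(x(\theta),s(\theta))\ge0$. Since $\frac58\mu\le(1-\theta)\mu\le\mu(\theta)\le\mu$, Lemma 3.1(b) yields

$$\|(\tau\mu(\theta)e-x(\theta)s(\theta))^+\|_1\le\tfrac12\beta\tau\mu+\theta^2Q\le\tfrac58\beta\tau\mu\le\beta\tau\mu(\theta). \tag{12}$$

Thus $z(\theta)\in\mathcal N_1(\tau,\beta)$, and $\theta$ is admissible in A3. ∎

### 3.3 Corrector step

**Lemma 3.6.** *Let $z\in\mathcal N_1(\tau,\beta)\setminus\mathcal N_1(\tau,\frac\beta2)$ and let the direction solve (7). Then $\mu$ and the residuals are constant along this direction, $\rho\ge1$, and $z(1/\rho)\in\mathcal N_1(\tau,\frac\beta2)$. In particular, $\alpha_c$ exists.*

*Proof.* Here $\delta>0$ and $\mu>0$, and (1) gives $\rho\ge1$. The first two equations of (7) preserve the residuals and give $\Delta x^T\Delta s=0$, that is, $P=Q$. Since also $e^T(h^-+\rho h^+)=0$, we have $\mu(\alpha)=\mu$ for all $\alpha$. By Lemma 3.1(a),

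$$\frac{Q}{\rho^2}=\frac{P}{\rho^2}\le\frac{\rho\delta+\rho^2\delta}{4\rho^2}\le\frac\delta2\le\frac{\beta\tau\mu}2.$$

Parts (b) and (c) of Lemma 3.1, with $\lambda=\rho$ and $\alpha=1/\rho$, now give $z(1/\rho)\in\mathcal N_1(\tau,\frac\beta2)$. ∎

**Remark 1.** Lemma 3.20 of [9] asserts this inclusion for every step in $[1/\rho,1]$. That stronger statement is not needed, and it can fail. Take $A=(1,-1)$, $\tau=\frac14$, $\beta=\frac12$ and $x=s=(\sqrt{1/8},\sqrt{15/8})^T$. Then $\rho=13$ and $x_2(1)s_2(1)=\frac14-\frac{1183}{240}<0$.

## 4 Polynomial Complexity

**Theorem 4.1.** *Suppose that $A$ has full row rank, that (P) and (D) have an optimal solution $z^*$, and that $z_0$ satisfies (3). Let $0<\tau\le\frac14$, $0<\beta\le\frac12$ and $0<\varepsilon<1$. Then Algorithm 1 is well defined and stops after at most*

$$\left\lceil\frac{24\,n}{\tau\min\{\tau,\sqrt\beta\}}\,\log\varepsilon^{-1}\right\rceil$$

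*iterations, which is $O(n\log\varepsilon^{-1})$ for fixed $\tau$ and $\beta$. The final iterate satisfies $(x_k,s_k)\ge0$ and*

$$\|Ax_k-b\|\le\varepsilon\|Ax_0-b\|,\qquad \|A^Ty_k+s_k-c\|\le\varepsilon\|A^Ty_0+s_0-c\|,\qquad x_k^Ts_k\le\varepsilon\,x_0^Ts_0.$$

*Proof.* Condition (8) holds at $z_0$, where $\delta=0$ and $v_0=1$. Suppose that it holds for $z_k,v_k$ and that the algorithm does not stop, so that $\mu_k>0$.

The predictor produces $\bar z\in\mathcal N_1(\tau,\beta)$ of residual level $v_{k+1}=(1-\bar\alpha)v_k$. By Lemmas 3.3 and 3.5,

$$v_{k+1}\mu_0\le\mu(\bar\alpha)\le(1-\theta/3)\mu_k.$$

By Lemma 3.6, Step 3 produces $z_{k+1}\in\mathcal N_1(\tau,\frac\beta2)$ with the same residuals as $\bar z$ and with $\mu_{k+1}=\mu(\bar\alpha)$. So (8) holds again, and by induction

$$v_k\le\mu_k/\mu_0\le(1-\theta/3)^k\le\exp(-k\theta/3).$$

The algorithm therefore stops no later than $k=\lceil3\theta^{-1}\log\varepsilon^{-1}\rceil$. On stopping, $v_k\le\mu_k/\mu_0\le\varepsilon$. Together with (4), this gives the three inequalities. ∎

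**Remark 2.** The proof applies to any predictor step in $[\theta,\alpha_2]$ that ends in $\mathcal N_1(\tau,\beta)$, and to any corrector step that ends in $\mathcal N_1(\tau,\frac\beta2)$. It therefore also covers the variant in [9, Section 3.2], where membership in the neighborhood is replaced by a sufficient test $g(\alpha)\le0$. The last two inequalities of (12) show that $\theta$ passes that test.

## 5 Conclusion

We have proved the $O(n\log\varepsilon^{-1})$ bound for the algorithm of Yang and Yin from the starting point (3), with an explicit constant and without assuming strict feasibility. The linear inequality (11) takes the place of the scaled norm estimates and of the quadratic inequality used to derive them. One componentwise lemma handles both the predictor and the corrector. Rule A1 never restricts the step, and the only estimate needed for the corrector weight is $\rho\ge1$.
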